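# On the limits of adaptive Bayesian inference with finitely many log spline models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider hierarchical priors on finitely many log spline density models, indexed by smoothness levels greater than $1/2$, with arbitrary weights and arbitrary flat priors on the coefficients. We ask for which $p$ the $L_2$-norm in the adaptation theorems of Ghosal, Lember and van der Vaart and of Xing can be replaced by the $L_p$-norm. Let $\beta$ be any level except the highest. With fixed weights, every $p>2$ costs a power of the sample size. With weights depending on the sample size, we prove a lower bound on the $L_p$-rate of every $L_2$-adaptive posterior. The bound is attained almost surely, up to a logarithmic factor, under a monotonicity condition that holds for two levels, for equally spaced levels, and whenever all gaps are at least $1/4$. The minimax exponent can then be kept exactly up to an explicit critical $p$, which is $4+1/\beta$ if all gaps are at least $1/3$. The main step is a bound on the posterior mass that an adaptive procedure can leave on an oversized model.

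## 1. Introduction

A hierarchical prior chooses among models through their marginal likelihoods, which measure fit in an $L_2$ sense. This paper studies how strong a norm such a choice can serve. We observe a sample $X^n=(X_1,\dots,X_n)$ from a density $f_0$ on $[0,1]$.

Fix an integer $q\ge1$ and $M>0$. Let $S_K$ be the space of splines of order $q$ with simple knots $j/K$, and let $B_1,\dots,B_J$, $J=K+q-1$, be its B-spline basis. The model $\mathcal P_K$ consists of the densities $f_\theta\propto\exp\sum_j\theta_jB_j$ with $\theta$ in
$$\Theta_K=\Big\{\theta\in[-M,M]^J:\sum_j\theta_j=0\Big\}.$$
Let $I=\{\gamma_1<\dots<\gamma_N\}\subset(1/2,q]$ with $N\ge2$. Write
$$x_i=\frac1{2\gamma_i+1},\qquad a_i=\frac{\gamma_i}{2\gamma_i+1},$$
and take integers $K_i\approx n^{x_i}$. A *flat hierarchical prior* is a sequence
$$\Pi_n=\sum_{i=1}^N\lambda_{n,i}\Pi_{n,i},$$
where the probabilities $\lambda_{n,i}$ are arbitrary and $\Pi_{n,i}$ is induced by a density on $\Theta_{K_i}$ whose supremum is at most $e^{DK_i}$ times its infimum, for a constant $D$. Since $\Theta_K$ has volume $e^{O(K)}$, this is the condition on the coefficient priors in Section 3 of Xing [17]. No independence, symmetry or continuity is assumed. We write $\Pi_n(\{i\}\mid X^n)$ for the posterior probability of the $i$th model.

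Denote by $\mathcal F^\gamma(R)$ the set of positive densities with
$$\|f_0\|_{C^\gamma}\le R,\qquad \Big\|\log f_0-\int\log f_0\Big\|_\infty\le M-1/R,$$
and put $\mathcal F^\gamma=\bigcup_R\mathcal F^\gamma(R)$. The posterior is said to have $L_p$-rate $n^{-a}$ at $f_0$ if
$$r_n(f_0;p,a):=E_{f_0}\Pi_n\big(\|f-f_0\|_p>n^{-a}\mid X^n\big)\longrightarrow0 .$$
We call the prior *adaptive* if, for every $i$ and every $a<a_i$, the posterior has $L_2$-rate $n^{-a}$ at every $f_0\in\mathcal F^{\gamma_i}$.

Ghosal, Lember and van der Vaart [9] obtained $L_2$-rates $n^{-a_i}$ up to a logarithmic factor with fixed weights, and removed the factor by special weights. Theorem 3.1 of [17] states an almost sure $L_2$ result for finite $I$ and fixed weights. Our purpose is to find how far the norm in these statements can be strengthened by any choice of weights and flat priors. We are concerned with powers of $n$, and our proofs do not use the theorems of [9; 17].

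Adaptation in the supremum norm is possible with other priors, see Hoffmann, Rousseau and Schmidt-Hieber [11] and Naulet [14]. The closest negative results concern sieve priors in Gaussian white noise. Arbel, Gayraud and Rousseau [1] proved suboptimality under pointwise loss on Sobolev classes. Castillo and Ročková ([3], Theorem 5) proved a polynomial loss in the supremum norm on Hölder classes, for independent Gaussian coefficients and nonincreasing weights. These results leave open what can be gained by redesigning the prior. Our lower bound covers all adaptive flat hierarchical priors and all $p\ge2$, and we attain it for the index sets in Corollary 2.5. For the remaining index sets our two bounds need not coincide, and we do not determine the optimal rate.

We write $\ell=\log n$, $\mathbb P_n$ for the empirical measure, $P_fv=\int fv$, and $R_n(f)=\prod_{k\le n}(f/f_0)(X_k)$. Norms of vectors are denoted by $|\cdot|_p$, and the Kullback–Leibler divergence by $\mathrm{KL}$. The constants $c,C$, and those implied by $\lesssim$ and $\approx$, do not depend on $n$ or $K$. All estimates are for sufficiently large $n$.

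## 2. Model Selection and Adaptation in $L_p$

The results are expressed through the numbers
$$t_i=\max\Big\{\frac{x_i}2,\ 1-2\gamma_{i+1}x_i\Big\}=\frac{\max\{1/2,\ 1-2(\gamma_{i+1}-\gamma_i)\}}{2\gamma_i+1},\qquad 1\le i<N .$$
Note that $t_i<x_i$. Theorem 2.4 and Corollary 2.5 of [17] give conditions under which the posterior probability of an oversized model tends to zero. Our first theorem shows that uniform adaptation forces a definite speed.

**Theorem 2.1.** *Let $\Pi_n$ be a flat hierarchical prior and $i<N$. Suppose that for some $a>a_i$ and every $R$ we have $r_n(f_0;2,a)\to0$ uniformly on $\mathcal F^{\gamma_{i+1}}(R)$. Then for every $f_0\in\mathcal F^{\gamma_{i+1}}$ and $0<t<t_i$,*
$$\Pi_n(\{i\}\mid X^n)\le\exp(-n^t)$$
*with probability tending to one.*

Consequently, a feature of the density with squared $L_2$-norm polynomially smaller than $n^{t_i-1}$ cannot pay for the use of model $i$, although it may be large in $L_p$. For $\beta=\gamma_b\in I$ and $2\le p\le\infty$, put
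$$G_p(x,t)=\frac{1-t}p+\Big(1-\frac2p\Big)\beta\max\{x,\ (1-t)x_b\}.$$

**Theorem 2.2.** *Let $\Pi_n$ be an adaptive flat hierarchical prior, $\beta=\gamma_b$ and $b\le i<N$. If the posterior has $L_p$-rate $n^{-a}$ at every $f_0\in\mathcal F^\beta$, then*
$$a\le G_p\Big(x_{i+1},\ \min_{b\le j\le i}t_j\Big).$$

No uniformity in $f_0$ is assumed here. For $p=\infty$ the bound is smaller than $a_b$, so no flat hierarchical prior adapts in the supremum norm. With the weights used in [17], the loss begins immediately above $p=2$.

**Theorem 2.3.** *Let $\Pi_n$ be a flat hierarchical prior with $\lambda_{n,i}=\lambda_i>0$, and let $\beta=\gamma_b$ with $b<N$. If $p>2$ and the posterior has $L_p$-rate $n^{-a}$ at every $f_0\in\mathcal F^\beta$, then $a\le G_p(x_{b+1},x_b)<a_b$.*

In the opposite direction, define
$$A_p(\beta)=\min\Big\{a_b,\ \min_{b\le i<N}G_p(x_{i+1},t_i)\Big\},$$
with $A_p(\gamma_N)=a_N$. Observe that $A_2(\beta)=a_b$.

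**Theorem 2.4.** *Let the $K_i$ be powers of two. There is one flat hierarchical prior with the following property. For every $\beta=\gamma_b$ and $R$, uniformly in $f_0\in\mathcal F^\beta(R)$ and outside an event of probability $O(n^{-2})$,*
$$\Pi_n\big(\|f-f_0\|_p>\ell^{2q+3}n^{-A_p(\beta)}\text{ for some }p\in[2,\infty]\mid X^n\big)=O(1/n).$$
*In particular this posterior probability tends to zero almost surely. If moreover $b\ge2$ and $t_{b-1}\ge t_j$ for $b\le j<N$, then outside the same event*
$$\Pi_n(\{b-1\}\mid X^n)\ge\exp(-n^{t_{b-1}}\ell^{4q+3}).$$

Thus Theorems 2.1 and 2.2 are both sharp when $t_1\ge\dots\ge t_{N-1}$. This holds if $\min\{\gamma_{i+1}-\gamma_i,1/4\}$ is nondecreasing in $i$. In particular it holds for two models, for equally spaced levels, and when all gaps are at least $1/4$.

**Corollary 2.5.** *Let the $K_i$ be powers of two, let $\beta=\gamma_b$ with $b<N$, and suppose that $t_b\ge\dots\ge t_{N-1}$. Then $A_p(\beta)$ is the supremum of those $a$ for which some adaptive flat hierarchical prior has $L_p$-rate $n^{-a}$ throughout $\mathcal F^\beta$. It equals $\beta/(2\beta+1)$ if and only if*
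$$p\le p^*:=2+\frac1\beta\min_{b\le i<N}\frac{x_b-t_i}{\min\{x_b-x_{i+1},\ t_ix_b\}} .$$

(i) *If all gaps in $I$ are at least $1/3$, then $p^*=4+1/\beta$, and for $p\ge p^*$*
$$A_p(\beta)=\frac{(\beta+1/p)(4\beta+1)}{2(2\beta+1)^2}.$$

(ii) *If $I=\{\beta,\gamma\}$, then*
$$p^*=2+\frac1\beta\max\Big\{2\beta+1,\ \frac{2\gamma+1}{\max\{1,4(\gamma-\beta)\}}\Big\}.$$

(iii) *If $I$ is equally spaced with fixed endpoints $\beta=\gamma_1$ and $\gamma_N$, then $p^*\to2+1/\beta$ as $N\to\infty$.*

*Proof.* Theorem 2.4 attains every $a<A_p(\beta)$. No $a>a_b$ is attainable at every point of $\mathcal F^\beta$. Indeed, by Lemma 4.1 below this would give an estimator with $L_2$-error $O(n^{-a})$ and arbitrarily small error probability, uniformly over the smooth densities in a $C^\beta$-ball, contrary to the usual minimax lower bound [10]. Theorem 2.2 now gives the first assertion. The inequality $G_p(x_{i+1},t_i)\ge a_b$ rearranges to
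$$(p-2)\beta\min\{x_b-x_{i+1},t_ix_b\}\le x_b-t_i,$$
which gives $p^*$, and (ii) follows by substitution.

In (i) we have $t_i=x_i/2$ and $G_p(x_{i+1},t_i)\ge(1-t_i)x_b(\beta+1/p)$. The right side is smallest for $i=b$. Equality holds there, because $\gamma_{b+1}-\beta\ge1/3>(2\beta+1)/(8\beta+2)$.

In (iii), once the gaps are below $1/4$ we have $t_i<x_{i+1}$, so all ratios in $p^*$ exceed one. If $\gamma_{i+1}$ tends to a point of $(\beta,\beta+1/2)$, the corresponding ratio tends to one. □

For example, let $I=\{1,2\}$ and $\beta=1$. The exponent $1/3$ can be kept exactly for $p\le5$. The best exponent in the supremum norm is $5/18$, whereas fixed weights give at most $2/9$.

## 3. Log Spline Priors Attaining the Bound

We use the following properties of B-splines, see [6; 8]. They sum to one, and $\|\sum c_jB_j\|_p\approx K^{-1/p}|c|_p$. Each $|c_j|$ is bounded by a constant times the supremum of $|\sum c_kB_k|$ on the support of $B_j$. A function in $C^\beta$, $\beta\le q$, is within $O(K^{-\beta})$ of $S_K$ in the supremum norm. Also $\|v\|_\infty\lesssim\sqrt K\|v\|_2$ for $v\in S_K$.

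Let $w$ be a weight bounded away from zero and infinity. Let $Q_K^w$ be the orthogonal projection of $L_2(w)$ onto $S_K$, and put $Q_K=Q_K^1$. The matrix $(K\int wB_jB_k)$ is banded, with spectrum in a fixed compact subset of $(0,\infty)$. By [7] the entries of its inverse decay geometrically away from the diagonal. Hence $Q_K^w$ is bounded on $L_p$, uniformly in $K$ and $1\le p\le\infty$.

Put $s(f)=\log f-\int\log f$. For densities $f,g$ with uniformly bounded logarithms, the $L_p$-norms of $f-g$, $\log(f/g)$ and $s(f)-s(g)$ are comparable. Moreover,
$$\mathrm{KL}(f,g)=\int_0^1(1-u)\operatorname{Var}_u\log(g/f)\,du\approx\|f-g\|_2^2,\tag{3.1}$$
where the variance is taken under the density proportional to $f^{1-u}g^u$. If also $\log(f/g)\in S_K$, write $f-g=w\log(f/g)$. Then $\log(f/g)=Q_K^w\big(Q_K(f-g)/w\big)$, and so
$$\|f-g\|_p\lesssim\|Q_K(f-g)\|_p .\tag{3.2}$$

Through $s$ we regard $\mathcal P_K$ as a subset of $S_K^\circ=\{v\in S_K:\int v=0\}$. This space has dimension $d=J-1$, and we give it the volume defined by the $L_2$-norm. The map $\theta\mapsto s(f_\theta)$ is linear, so flatness means the same in both parametrizations.

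Part (ii) of the next lemma is of the kind proved by Stone [15].

**Lemma 3.1.** *Let $\beta\in I$, $f_0\in\mathcal F^\beta(R)$ and $K_N\le K\le K_1$.*

(i) *There is $\varepsilon_0>0$ such that every density with $\log f\in S_K$ and $\|\log(f/f_0)\|_\infty\le\varepsilon_0$ lies in $\mathcal P_K$.*

(ii) *There is $f_K\in\mathcal P_K$ with $Q_Kf_K=Q_Kf_0$ and $\|f_K-f_0\|_\infty\lesssim K^{-\beta}$. With probability $1-O(n^{-3})$ there is $\hat f_K\in\mathcal P_K$ with $\int\hat f_Kv=\mathbb P_nv$ for all $v\in S_K$ and*
$$\|\hat f_K-f_0\|_\infty\lesssim K^{-\beta}+\sqrt{K\ell/n}.$$

(iii) *On this event, consider a prior density on $\mathcal P_K$ whose supremum is at most $e^B$ times its infimum. The $L_2$-ball of radius $C\sqrt{(B+K)/n}$ around $\hat f_K$ has posterior mass at least $1-e^{-K}$. If $B\lesssim K$, there is $c_0>0$ such that every $L_2$-ball of radius $c_0\sqrt{K/n}$ has posterior mass at most $e^{-K}$.*

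*Proof.* (i) The $j$th coefficient of $\log f$ is within $C\varepsilon_0+o(1)$ of the values of $\log f_0$ on the support of $B_j$. The average of the coefficients is therefore within $C\varepsilon_0+o(1)$ of $\int\log f_0$. For small $\varepsilon_0$ the centred coefficients lie in $[-M,M]$.

(ii) Write $Q=Q_K^{f_0}$ and $g_0=\log f_0$. For $r\in S_K^\circ$ put $y=Q(r/f_0)+Qg_0-g_0$, so that $\|y\|_\infty\lesssim\|r\|_\infty+K^{-\beta}$. When $\|y\|_\infty$ is small, the map $h\mapsto y-Q(e^h-1-h)$ is a contraction of the ball $\|h\|_\infty\le2\|y\|_\infty$. Its fixed point satisfies $g_0+h\in S_K$ and $Q(e^h-1)=Q(r/f_0)$. Thus $f=f_0e^h$ is a density with $Q_K(f-f_0)=r$.

Taking $r=0$ gives $f_K$. For $\hat f_K$, define $r$ by $\int rv=(\mathbb P_n-P_{f_0})v$ for $v\in S_K$. By Bernstein's inequality, with the stated probability,
$$\|r\|_\infty\lesssim K\max_j|(\mathbb P_n-P_{f_0})B_j|\lesssim\sqrt{K\ell/n}.$$

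(iii) On $\mathcal P_K$ we have
$$R_n(f)=R_n(\hat f_K)\exp\big(-n\mathrm{KL}(\hat f_K,f)\big).\tag{3.3}$$
Since $K/\sqrt n\to0$, part (i) shows that the ball of radius $\sqrt{K/n}$ around $s(\hat f_K)$ lies in the model. Its volume is at least $e^{-CK}n^{-d/2}$. By (3.1) the posterior density is therefore at most
$$e^{B+CK}n^{d/2}\exp\big(-cn\|s(f)-s(\hat f_K)\|_2^2\big).$$
Integration gives the first assertion. The second follows because a ball of radius $c_0\sqrt{K/n}$ has volume at most $(Cc_0/\sqrt n)^d$. □

For the rest of this section $K$ is a power of two. The orthonormal spline system of Ciesielski and Domsta [4; 5], which is the Haar system for $q=1$, provides an orthonormal basis $\psi_{K,1},\dots,\psi_{K,K}$ of $S_{2K}\ominus S_K$ such that
$$|\psi_{K,j}(x)|\lesssim\sqrt K\,e^{-c|Kx-j|}.\tag{3.4}$$
In particular $\|\psi_{K,j}\|_1\lesssim K^{-1/2}$ and $\|\sum_jv_j\psi_{K,j}\|_p\lesssim K^{1/2-1/p}|v|_p$. We complete the system by an orthonormal basis of $S_1^\circ$.

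We now define the prior. Put $T_i=n^{t_i}\ell^{4q+1}$. A level $K\in[K_{i+1},K_i)$ is called *dense* if $K\ge K_i/\ell^2$, and *sparse* otherwise. With $s=s(f)$, let
$$\rho_K(f)=\begin{cases}\displaystyle\prod_{j=1}^K\Big(\frac n2\,1\Big\{\Big|\int s\psi_{K,j}\Big|\le\frac1n\Big\}+e^{-\ell^2}\Big),&K\text{ sparse},\\[3mm]\displaystyle\Big(\frac n{2\pi e}\Big)^{K/2}\Big(\int e^{Q_Ks}\Big)^{-K/2}e^{-T_i},&K\text{ dense}.\end{cases}$$
Let $\Lambda_K$ be the measure on $\mathcal P_K$ with density $\prod_{K_N\le k<K}\rho_k$, the product being over powers of two. We take $\Pi_n$ proportional to $\sum_i\Lambda_{K_i}$.

The oscillation of $\log\rho_k$ is at most $2k\ell^2$ on a sparse level and at most $Ck$ on a dense level. All sparse levels below $K_i$ are below $K_i/\ell^2$. Hence $\Pi_n$ is a flat hierarchical prior.

The sparse factors are of spike-and-slab type, as in [11; 14], and respond only to large coefficients. The dense levels secure flatness. Their Jeffreys-type factor cancels the dependence of the Fisher determinant on $f_0$. The constant removes the expected gain from fitting noise, in analogy with the minimal penalties of Birgé and Massart [2].

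Fix $\beta=\gamma_b$ and $f_0\in\mathcal F^\beta(R)$. Put $m_K=\int R_n\,d\Lambda_K$ and $d\nu_K=R_n\,d\Lambda_K/m_K$. Then $\Pi_n(\{i\}\mid X^n)$ is proportional to $m_{K_i}$. For a level $K$ write
$$w_j=f_0(j/K),\qquad Z_j=\sqrt n(\mathbb P_n-P_{f_0})\psi_{K,j},\qquad \mu_j=\sqrt n\int(f_0-f_K)\psi_{K,j},$$
and
$$H_K=\sum_j(|\mu_j|-\ell^2)_+^2 .$$
We have $Q_{2K}(f_{2K}-f_K)=n^{-1/2}\sum_j\mu_j\psi_{K,j}$. So (3.2) and Lemma 3.1 give
$$\|f_{2K}-f_K\|_p\lesssim n^{-1/2}K^{1/2-1/p}|\mu|_p,\qquad|\mu|_\infty\lesssim\sqrt nK^{-\beta-1/2}.\tag{3.5}$$

We work on an event of probability $1-O(n^{-2})$ on which Lemma 3.1(ii) holds at every level, $\sqrt n|(\mathbb P_n-P_{f_0})\psi|\lesssim\sqrt\ell$ for every basis function $\psi$ of $S_{K_1}^\circ$, and for all $K\in[K_N,K_1)$
$$\Big|\sum_j\frac{Z_j\mu_j}{w_j}\Big|\lesssim\sqrt\ell\,|\mu|_2,\qquad\Big|\sum_j\frac{Z_j^2}{w_j}-K\Big|\lesssim\sqrt{K\ell}.\tag{3.6}$$
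The linear bounds follow from Bernstein's inequality.

For the last bound we use Talagrand's inequality [16]. If $W$ is the supremum of centred empirical sums over a class with variances at most $\sigma^2$ and uniform bound $U$, then
$$|W-EW|\lesssim\sqrt{u(n\sigma^2+U\,EW)}+Uu$$
with probability at least $1-Ce^{-u}$. We apply it to $W=(n\sum_jZ_j^2/w_j)^{1/2}$. Here $\sigma\lesssim1$ and $U\lesssim\sqrt K$, and $EW^2/n=K+o(\sqrt K)$ by (3.4) and $\beta>1/2$. As $K\le\sqrt n$, it follows that $\operatorname{Var}W\lesssim n$, and that $W/\sqrt n=\sqrt K+O(\sqrt\ell)$ with probability $1-O(n^{-3})$.

**Lemma 3.2.** *On this event, for $K_N\le K\le K_1$,*
$$\nu_K\big(\|f-f_K\|_\infty\le C\ell\sqrt{K/n}\big)\ge1-1/n .$$

*Proof.* Apply Lemma 3.1(iii) with $B\lesssim K\ell^2$. Outside a set of mass $e^{-K}$ we have $\|f-\hat f_K\|_2\lesssim\ell\sqrt{K/n}$, and hence $\|f-f_0\|_\infty=o(1)$.

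Let $\psi$ be a basis function of $S_K^\circ$. For such $f$, the translation $s\mapsto s\pm\ell n^{-1/2}\psi$ stays in the model. It changes the logarithm of the sparse factors by at most $2\ell^2$, and that of the dense factors by $O(K\ell/\sqrt n)$. By (3.1) it increases the log likelihood by at least
$$\pm\ell\sqrt n(\mathbb P_n-P_f)\psi-C\ell^2.$$
For a large constant $C'$, it therefore multiplies the posterior density by at least $e^{\ell^2}$ on the set of such $f$ with $\pm\sqrt n(\mathbb P_n-P_f)\psi>C'\ell$. Translations preserve volume, so this set has mass at most $e^{-\ell^2}$.

Thus, with mass at least $1-1/n$, we have $|\int(f-f_0)\psi|\lesssim\ell/\sqrt n$ for all these $\psi$. Summing over the levels gives $\|Q_K(f-f_K)\|_\infty\lesssim\ell\sqrt{K/n}$, and (3.2) completes the proof. □

**Lemma 3.3.** *On the same event, for $K\in[K_{i+1},K_i)$,*
$$\log(m_{2K}/m_K)\ge cH_K-2T_i .$$
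*If $\beta\ge\gamma_{i+1}$, then $\log(m_{2K}/m_K)$ is at most $2$ for sparse $K$ and at most $-T_i/2$ for dense $K$.*

*Proof.* Write $\psi_j=\psi_{K,j}$ and $\delta=K^{-\min(\beta,1)}+\ell\sqrt{K/n}$. Since $\gamma_1>1/2$, we have $\delta\sqrt K\le n^{-c}$. If $\|w-f_0\|_\infty\lesssim\delta$, then (3.4) gives $|w(x)-w_j||\psi_j(x)|\lesssim\delta\sqrt Ke^{-c|Kx-j|/2}$. By the Cauchy–Schwarz inequality,
$$\sum_j\Big(\int wu\psi_j-w_j\int u\psi_j\Big)^2\lesssim\delta^2\|u\|_2^2\qquad\text{for all }u\in L_2.\tag{3.7}$$

For $v\in\mathbb R^K$ let $f^v\propto f\exp(n^{-1/2}\sum_jv_j\psi_j)$. Define
$$\mathcal G=\big\{f\in\mathcal P_K:\|f-f_0\|_\infty\le C_1\delta,\ \sqrt n\|f-f_K\|_2\le C_1(\ell\sqrt K+|\mu|_2)\big\},$$
$$V=\big\{v:|v|_\infty\le C_2\delta\sqrt{n/K}\big\},$$
where first $C_1$ and then $C_2$ are chosen large. By Lemma 3.1(i), $f^v\in\mathcal P_{2K}$ for $(f,v)\in\mathcal G\times V$.

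Lemma 3.2 gives $\nu_K(\mathcal G)\ge1/2$. Together with (3.5), it also shows that a set of $\nu_{2K}$-mass at least $1/2$ consists of densities $g$ with
$$\|g-f_K\|_\infty\lesssim\delta,\qquad\sqrt n\|g-f_K\|_2\lesssim\ell\sqrt K+|\mu|_2.$$
Since $Q_K$ is bounded on $L_2$ and $L_\infty$, each such $g$ equals $f^v$ with $f\propto\exp(Q_K\log g)$ in $\mathcal G$ and $v\in V$. Also $\rho_k(f^v)=\rho_k(f)$ for $k<K$. Fubini's theorem now gives
$$\frac12\inf_{\mathcal G}\Phi\le\frac{m_{2K}}{m_K}\le2\sup_{\mathcal G}\Phi,\qquad\Phi(f)=n^{-K/2}\int_V\frac{R_n(f^v)}{R_n(f)}\rho_K(f^v)\,dv .\tag{3.8}$$

Fix $f\in\mathcal G$ and put $Y_j=\sqrt n(\mathbb P_n-P_f)\psi_j$. By (3.1), and by (3.7) with $u=\sum v_j\psi_j$ and with $u=1$,
$$\log\frac{R_n(f^v)}{R_n(f)}=\sum_jY_jv_j-\frac{1+O(\delta)}2\sum_jw_jv_j^2,\qquad v\in V.\tag{3.9}$$
Write $Y=Z+\mu+\epsilon$. Applying (3.7) to $f_K-f=w\log(f_K/f)$ gives
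$$|\epsilon|_2\le o(1)+C\delta|\mu|_2 .\tag{3.10}$$
Furthermore $|Y|_\infty\lesssim\delta\sqrt{n/K}$ with a constant independent of $C_2$, and $\delta\sqrt{n/K}\ge\ell$. For large $C_2$, the cube $V$ therefore carries at least half of each Gaussian integral obtained by bounding (3.9) from above or below.

Suppose that $K$ is dense. Gaussian integration gives
$$\log\Phi(f)=\frac{1+O(\delta)}2\sum_j\frac{Y_j^2}{w_j}-\frac K2-\frac12\sum_j\log w_j+\frac K2\int\log f-T_i+O(K\delta).$$
The third and fourth terms cancel up to $O(K\delta)=o(\sqrt K)$. By (3.6) and (3.10),
$$\log\Phi(f)=\Big(\frac12+o(1)\Big)\sum_j\frac{\mu_j^2}{w_j}-T_i+O(\sqrt{K\ell}).$$
Since $\sqrt{K\ell}=o(T_i)$ and $H_K\le|\mu|_2^2$, the lower bound follows. If $\beta\ge\gamma_{i+1}$, then (3.5) gives
$$|\mu|_2^2\lesssim nK^{-2\gamma_{i+1}}\lesssim n^{t_i}\ell^{4q}=o(T_i),$$
and the upper bound follows.

Suppose that $K$ is sparse. Replace the quadratic term in (3.9) by $\sum w_jv_j^2$. This bounds $\Phi(f)$ below by a product of one-dimensional integrals. Each is at least $e^{-C/n}$, by Jensen's inequality on $|v_j|\le n^{-1/2}$. If $|Y_j|\ge\ell^2/2$, it is at least $e^{cY_j^2}$, as we see by integrating over a unit interval around $Y_j/(2w_j)$. Hence
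$$\log\Phi(f)\ge c\sum_j(|Y_j|-\ell^2/2)_+^2-1 .$$
Now $(|\mu_j|-\ell^2)_+\le(|Y_j|-\ell^2/2)_++|\epsilon_j|$. From (3.10) and $|\mu|_2^2\le2H_K+2K\ell^4$ we get $|\epsilon|_2^2=o(1+H_K)$. Thus $\log\Phi(f)\ge cH_K-2$.

Finally, if $\beta\ge\gamma_{i+1}$, then $|\mu|_\infty\lesssim1$ by (3.5), so $|Y|_\infty\lesssim\sqrt\ell$. Replace the quadratic term in (3.9) by $\frac14\sum w_jv_j^2$. Each one-dimensional integral is then at most $\exp(C\sqrt{\ell/n})+\exp(C\ell-\ell^2)$, and hence $\log\Phi(f)\le1$. □

*Proof of Theorem 2.4.* For $i<b$, Lemma 3.3 gives $m_{K_i}/m_{K_{i+1}}\le e^{-T_i/3}$. So all but $O(1/n)$ of the posterior mass lies on indices $i\ge b$ with $\Pi_n(\{i\}\mid X^n)\ge1/n$. Fix such an $i$. In view of Lemma 3.2 and $\|f_{K_b}-f_0\|_\infty\lesssim n^{-a_b}$, it remains to bound $\|f_{2K}-f_K\|_p$ for $K_i\le K<K_b$.

Let $K\in[K_{k+1},K_k)$ with $b\le k<i$. We have $m_{K_k}/m_{K_i}\le n$. Summing Lemma 3.3 over the levels in $[K_i,K_k)$ gives $H_K\lesssim\ell T_j$ for some $j$ with $k\le j<i$. In particular $K\ge K_{j+1}$. By interpolation,
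$$|\mu|_p\le K^{1/p}\ell^2+H_K^{1/p}\min\{\sqrt{H_K},|\mu|_\infty\}^{1-2/p}.$$
Hence (3.5) yields
$$\|f_{2K}-f_K\|_p\lesssim\ell^2n^{-a_b}+\ell^{2q+1}n^{-(1-t_j)/p}\min\big\{(Kn^{t_j-1})^{1/2},K^{-\beta}\big\}^{1-2/p}.$$
The minimum is $O(n^{-\beta x_{j+1}})$ because $K\ge K_{j+1}$. It is also at most $n^{-\beta(1-t_j)x_b}$, the value at which its two entries agree. The last term is therefore $O(\ell^{2q+1}n^{-G_p(x_{j+1},t_j)})$. Summing over $O(\ell)$ levels proves the first assertion, with constants independent of $p$. The Borel–Cantelli lemma gives almost sure convergence.

For the second assertion, some $i\ge b$ has posterior probability at least $1/(2N)$. By Lemma 3.3 and the assumption on $t_{b-1}$, we have $m_{K_{b-1}}/m_{K_i}\ge\exp(-C\ell T_{b-1})$. □

## 4. Appendix

We prove the lower bounds. Throughout, $\Pi_n$ is an arbitrary flat hierarchical prior, regarded as a measure on pairs $(i,f)$, and the $K_i$ need not be powers of two. For $f_*\in\mathcal F^\gamma$ define
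$$\eta(f_*;\gamma,p,a)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\sup_{f_0}r_n(f_0;p,a),$$
where $f_0$ ranges over the densities with $f_0-f_*\in C^\infty$ and $\|f_0-f_*\|_{C^\gamma}\le\varepsilon$. The first lemma passes from pointwise to locally uniform statements.

**Lemma 4.1.** *Let finitely many triples $(\gamma,p,a)$ be given, and suppose that for each of them the posterior has $L_p$-rate $n^{-a}$ at every point of $\mathcal F^\gamma$. For every $\eta_0>0$ there is $f_*\in C^\infty\cap\mathcal F^{\gamma_N}$ with $\eta(f_*;\gamma,p,a)\le\eta_0$ for all the triples.*

*Proof.* Let $\mathcal X^\gamma$ consist of the members of $\mathcal F^\gamma$ that are $C^\gamma$-limits of smooth functions. It is an open subset of a closed affine subspace of $C^\gamma$, and hence a Baire space. By Fatou's lemma $r_n(\cdot\,;p,a)$ is lower semicontinuous. The closed sets $\{\sup_{n\ge k}r_n\le\eta_0\}$, $k\ge1$, cover $\mathcal X^\gamma$, so the union of their interiors is open and dense.

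A nonempty open subset of $\mathcal X^\gamma$ contains a smooth density. For $\gamma'\ge\gamma$ it therefore meets $\mathcal X^{\gamma'}$ in a nonempty open set. We can thus intersect the dense open sets successively, in increasing order of $\gamma$, and choose a smooth $f_*$ in the final intersection. □

The next two proofs couple samples $X^{(0)}$ and $X^{(1)}$ that share all but $m$ observations. Likelihood ratios are taken relative to $f_*$. We write $Z^0(A)$ and $Z^1(A)$ for $\int_AR_n\,d\Pi_n$ computed from the two samples, and $Z(A)$ for the same integral computed from the shared observations only. Let $\mathcal S$ be the $\sigma$-field generated by the shared observations and their positions. If $\Pi_n(A)>0$, Jensen's inequality gives
$$\log\frac{Z^k(A)}{Z(A)}\ge\sum_{r\text{ not shared}}h_A(X_r^{(k)}),\qquad h_A=\frac1{Z(A)}\int_A\log\frac f{f_*}\,dZ .\tag{4.1}$$

The following lemma is the main step. A flat prior leaves the posterior spread out in every model. A small random perturbation of the truth then raises the marginal likelihood of that model, and the weights must compensate for this gain. Random perturbations and their second moment analysis go back to Ingster, see [12]. Sudakov-type bounds for exponential averages appear, in another context, in Liu [13].

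**Lemma 4.2.** *Let $i<N$, $f_*\in\mathcal F^{\gamma_{i+1}}$, $a>a_i$ and $0<t<t_i$. Then*
$$\limsup_nP_{f_*}^n\big\{\Pi_n(\{i\}\mid X^n)\ge e^{-n^t}\big\}\le2\eta(f_*;\gamma_{i+1},2,a).$$

*Proof.* Put
$$K=K_i,\quad T=n^t,\quad L=\lceil K\ell\rceil,\quad\sigma^2=\frac{T\ell}K,\quad\alpha=\frac T{K\ell}.$$
Let $\mathcal M$ denote the $i$th model, and let $U=\{\|f-f_*\|_2\le\ell^{-1}\sqrt{K/n}\}$. With independent standard normal variables $\omega_k$, define
$$\zeta(x)=\frac\sigma{\sqrt n}\sum_{k=1}^L\omega_k\sqrt2\cos(\pi kx).$$
The pointwise variances are $O(T\ell^2/n)$, and $\zeta$ is a trigonometric polynomial of degree $L$. So the event $\Omega=\{\|\zeta\|_\infty\le\ell^2\sqrt{T/n}\}$ has probability tending to one. On $\Omega$ we have $\|\zeta\|_\infty=o(\alpha)$.

Independently at each position, with probability $1-\alpha$ let the two samples share an observation from $f_*$. Otherwise draw $X_r^{(0)}$ from $f_*$ and $X_r^{(1)}$ from $f_*+\zeta1_\Omega/\alpha$. Then $X^{(0)}$ is a sample from $f_*$. Given $\zeta$, the sample $X^{(1)}$ comes from $\tilde f=f_*+\zeta1_\Omega$. We shall prove that
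$$P\big\{\Pi_n(\mathcal M\mid X^{(0)})\ge e^{-T}\big\}\le P\big\{\Pi_n(U\mid X^{(1)})\le1/2\big\}+o(1).\tag{4.2}$$

We may assume that $U$ and $\mathcal M$ have positive prior mass, and that $n\alpha/2\le m\le2n\alpha$. It suffices to show that each of the following holds with probability tending to one:

(a) $Z^0(\mathcal M)\le e^TZ(\mathcal M)$,

(b) $Z^0(U)\ge e^{-T}Z(U)$,

(c) $Z^1(U)\le e^TZ(U)$,

(d) $Z^1(\mathcal M)\ge e^{5T}Z(\mathcal M)$.

Indeed, on the event on the left of (4.2) we have $Z^0(\mathcal M)\ge e^{-T}Z^0(U)$, and then (a)–(d) give $Z^1(U)\le e^{-T}Z^1(\mathcal M)$.

Assertion (a) is Markov's inequality, since $E(Z^0(\mathcal M)\mid\mathcal S)=Z(\mathcal M)$. For (b) we use (4.1). By (3.1), the sum there has conditional mean and variance $O(mK/n)=o(T)$.

For (c), let $f\in U$. The conditional expectation of $1_\Omega$ times the likelihood ratio of the unshared part of $X^{(1)}$ is
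$$E\,1_\Omega\Big(1+\frac1\alpha\int\Big(\frac f{f_*}-1\Big)\zeta\Big)^m\le E\exp\Big(\frac m\alpha\int\Big(\frac f{f_*}-1\Big)\zeta\Big)\le e^{Cn\sigma^2\|f-f_*\|_2^2}\le e^{CT/\ell}.$$
Markov's inequality gives (c).

To prove (d), apply Lemma 3.1 to the $n-m$ shared observations. With probability tending to one, their posterior in $\mathcal M$ has two properties. It gives mass at least $1/2$ to $\{\|f-f_*\|_2^2\le CK\ell/n\}$, and it gives mass at most $e^{-K}$ to every ball of radius $c_0\sqrt{K/n}$. Let $\nu$ be this posterior conditioned on the former set.

Given $\mathcal S$, draw $\lceil e^T\rceil$ independent densities $g_j$ from $\nu$, independently of $\zeta$ and of the unshared observations. Put $h_j=\log(g_j/f_*)$. Since $T=o(K)$, a union bound shows that with probability tending to one
$$\|s(g_j)-s(g_k)\|_2^2\gtrsim K/n\qquad\text{for all }j\ne k .$$

The even periodic extension of any $v\in S_K^\circ$ is a piecewise polynomial on cells of length $1/K$. It satisfies $\|v(\cdot+u)-v\|_2^2\lesssim K|u|\|v\|_2^2$ for $|u|\le1/K$. By Jackson's inequality, $v$ is within $C\sqrt{K/L}\,\|v\|_2=o(\|v\|_2)$ of the span of the first $L$ cosines. Given the $g_j$, the centred Gaussian variables $W_j=n\int h_j\zeta$ therefore satisfy
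$$E(W_j-W_k)^2\gtrsim\sigma^2K=T\ell\quad(j\neq k),\qquad EW_j^2\lesssim T\ell^2 .$$

Sudakov's inequality bounds the expected maximum below by a constant times the smallest pairwise $L_2$-distance times the square root of the logarithm of the number of variables [10]. Thus $E\max_jW_j\gtrsim T\sqrt\ell$. The variance of a Gaussian maximum is at most the largest individual variance. Hence $\max_jW_j\gtrsim T\sqrt\ell$ with probability tending to one.

Let $j^*$ attain the maximum, and let $\Sigma_j$ be the sum of $h_j$ over the unshared observations of $X^{(1)}$. Given $\mathcal S$, the $g_j$ and $\zeta$, on the event $\Omega$ the variable $\Sigma_{j^*}$ has variance $O(T)$ and mean
$$-m\,\mathrm{KL}(f_*,g_{j^*})+\frac m{n\alpha}W_{j^*}\ge\frac12W_{j^*}-CT .$$
So $\Sigma_{j^*}\ge8T$ with probability tending to one.

On the other hand, integrating over the $g_j$ alone, Markov's inequality shows that with probability at least $1-e^{-T}$
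$$e^{\Sigma_{j^*}}\le\sum_je^{\Sigma_j}\le2e^T\lceil e^T\rceil\,\frac{Z^1(\mathcal M)}{Z(\mathcal M)}.$$
This proves (d), and hence (4.2).

It remains to bound the right side of (4.2). Since $a>a_i$ and $t<x_i$, the set $U$ contains the $L_2$-balls of radius $n^{-a}$ around both $f_*$ and $\tilde f$. If $t<1-2\gamma_{i+1}x_i$, Bernstein's inequality for trigonometric polynomials gives
$$\|\tilde f-f_*\|_{C^{\gamma_{i+1}}}\lesssim L^{\gamma_{i+1}}\ell^2\sqrt{T/n}\longrightarrow0 .$$
The lemma then follows by conditioning on $\zeta$ and using Markov's inequality.

Otherwise $t<x_i/2$. Let $\zeta'$ be an independent copy of $\zeta$. The likelihood ratio of the law of $X^{(1)}$ with respect to $P_{f_*}^n$ has second moment at most
$$E\exp\Big(n\int\frac{\zeta\zeta'}{f_*}\Big)+o(1)=\det(\mathrm{Id}-\sigma^4\Gamma^2)^{-1/2}+o(1),$$
where $\Gamma$ is the Gram matrix of the $L$ normalized cosines in $L_2(1/f_*)$. This matrix has bounded norm, and $\sigma^4L\approx T^2\ell^3/K\to0$. So the second moment tends to one, and the total variation distance between the two laws tends to zero. The right side of (4.2) is then at most $2r_n(f_*;2,a)+o(1)$. □

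The last lemma is related to the lower bound of [11] on expected posterior mass. We need a version that holds for typical samples.

**Lemma 4.3.** *Let $f_*$ be a density bounded away from zero and infinity, let $f_*+\Delta_n$ be densities with $\Delta_n\ne0$, and let $1/p+1/p'=1$. Let $U_0$ and $U_1$ be nonrandom subsets of $\{\|f-f_*\|_p\le2\|\Delta_n\|_p\}$. If $T\to\infty$ and $n\|\Delta_n\|_p\|\Delta_n\|_{p'}=o(T)$, then*
$$P_{f_*}^n\big\{\Pi_n(U_1\mid X^n)<e^{-T}\big\}\le2E_{f_*}\Pi_n(U_0^c\mid X^n)+2E_{f_*+\Delta_n}\Pi_n(U_1^c\mid X^n)+o(1).$$

*Proof.* We may assume that both sets have positive prior mass. Put $\alpha=\|\Delta_n\|_1/2$ and $\kappa=\|\Delta_n\|_p\|\Delta_n\|_{p'}$. Couple the two samples maximally at each position. Then $Em=n\alpha$, and the unshared observations have densities $(\Delta_n)_-/\alpha$ and $(\Delta_n)_+/\alpha$.

For $A\in\{U_0,U_1\}$ and $f\in A$, Hölder's inequality gives
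$$\int\big(|f/f_*-1|+|\log(f/f_*)|\big)|\Delta_n|\lesssim\kappa .$$
Consequently $E(Z^k(A)\mid\mathcal S)\le Z(A)e^{Cm\kappa/\alpha}$, and the sum in (4.1) has conditional absolute mean at most $Cm\kappa/\alpha$. It follows that
$$\log\frac{Z^k(A)}{Z(A)}=O_P(1+n\kappa)=o_P(T),\qquad k=0,1.$$
When $\Pi_n(U_0\mid X^{(0)})\ge1/2$ and $\Pi_n(U_1\mid X^{(1)})\ge1/2$, we obtain
$$\Pi_n(U_1\mid X^{(0)})\ge\frac{Z^0(U_1)}{2Z^0(U_0)}=e^{o_P(T)}\frac{Z^1(U_1)}{2Z^1(U_0)}\ge\frac14e^{o_P(T)} .$$
Markov's inequality bounds the probability that one of these two conditions fails. □

*Proof of Theorem 2.1.* The assumption gives $\eta(f_0;\gamma_{i+1},2,a)=0$ for every $f_0\in\mathcal F^{\gamma_{i+1}}$. Apply Lemma 4.2. □

*Proof of Theorem 2.2.* Put $\tau=\min_{b\le j\le i}t_j$ and suppose that $a>G_p(x_{i+1},\tau)$. Choose $0<t<\tau$ and $x$ such that
$$\max\{x_{i+1},(1-t)x_b\}<x<x_b,\qquad a>\frac{1-t}p+\Big(1-\frac2p\Big)\beta x .$$
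Choose $a_j'\in(a_{j-1},a_j)$ for $b\le j\le N$, where $a_0=0$. Apply Lemma 4.1 to the triples $(\beta,p,a)$ and $(\gamma_j,2,a_j')$, with $\eta_0<1/(2N+6)$. This gives a smooth density $f_*$.

Let $\varphi\ne0$ be smooth, supported in $(0,1)$ and of integral zero. Put $T=n^t$, $k=\lceil n^x\rceil$ and $h=\lceil k^{2\beta+1}T/n\rceil$. The choice of $x$ and $t$ ensures that $h\to\infty$ and $h/k\to0$. Define
$$\Delta_n(u)=\frac{k^{-\beta}}\ell\sum_{r=0}^{h-1}\varphi(ku-r),\qquad g_n=f_*+\Delta_n .$$
Then $\|\Delta_n\|_{C^\beta}\to0$, and
$$\|\Delta_n\|_p\approx\ell^{-1}(T/n)^{1/p}k^{-\beta(1-2/p)},\qquad n\|\Delta_n\|_p\|\Delta_n\|_{p'}\approx T/\ell^2 .$$
In particular $n^{-a}=o(\|\Delta_n\|_p)$. Let
$$U_0=\{\|f-f_*\|_p\le n^{-a}\},\qquad U_1=\{\|f-g_n\|_p\le n^{-a},\ \|f-g_n\|_2\le n^{-a_b'}\}.$$
Lemma 4.3 gives
$$\limsup_nP_{f_*}^n\big\{\Pi_n(U_1\mid X^n)<e^{-T}\big\}\le6\eta_0 .\tag{4.3}$$
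We now bound the contribution of each model to $\Pi_n(U_1\mid X^n)$ under $f_*$.

Let $j>i$. Then $K_j=o(k)$, so at least half of the intervals $(r/k,(r+1)/k)$, $r<h$, contain no knot of $S_{K_j}$. On such an interval $\log f$ is a polynomial of degree less than $q$, for every $f\in\mathcal P_{K_j}$. Since $q>\beta$, the function $\log g_n$ equals such a polynomial plus $\Delta_n/f_*(r/k)$, up to a uniform error $o(k^{-\beta}/\ell)$. As $\varphi$ is not a polynomial, we get $\|f-g_n\|_p\gtrsim\|\Delta_n\|_p$. Thus $U_1$ does not meet model $j$.

Let $j<b$. The $L_2$-diameter of $U_1$ is $o(\sqrt{K_j/n})$. By Lemma 3.1(iii), model $j$ contributes at most $e^{-K_j}=o(e^{-T})$ with probability tending to one.

Let $b\le j\le i$, and take $t'\in(t,\tau)$. By Lemma 4.2, model $j$ contributes at most $\exp(-n^{t'})=o(e^{-T})$, outside an event of probability $2\eta_0+o(1)$.

Altogether, $\Pi_n(U_1\mid X^n)<e^{-T}$ with probability at least $1-2N\eta_0-o(1)$. This contradicts (4.3). □

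*Proof of Theorem 2.3.* Let the true density $f_*\in\mathcal F^{\gamma_N}$ be smooth, and let $K=K_j$. By (3.1) and (3.2),
$$n\mathrm{KL}(\hat f_K,f_K)\lesssim n\|Q_K(\hat f_K-f_K)\|_2^2=O_P(K).$$
The mean and variance of $\log R_n(f_K)$ are $O(nK^{-2\gamma_N})=O(K)$. By (3.3), $\log R_n(\hat f_K)=O_P(K)$.

Since $\|s(f_\theta)\|_2\approx K^{-1/2}|\theta|_2$, the prior density on $S_K^\circ$ is $e^{O(K)}K^{d/2}$ on its support. Integrating (3.3) as in Lemma 3.1(iii) gives
$$\log\int R_n\,d\Pi_{n,j}=-\Big(\frac12+o_P(1)\Big)K_j\log(n/K_j).$$
Compare model $j<N$ with model $N$. As the weights are fixed, $\Pi_n(\{j\}\mid X^n)\le e^{-K_j}$ with probability tending to one.

Now repeat the proof of Theorem 2.2 with $i=b$ and $\tau=x_b$. Use Lemma 4.1 only for $(\beta,p,a)$, and omit the $L_2$ restriction from $U_1$. The estimate just obtained handles all models $j\le b$. Hence $a\le G_p(x_{b+1},x_b)$, and for $p>2$
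$$G_p(x_{b+1},x_b)=\frac2p\,a_b+\Big(1-\frac2p\Big)\beta\max\{x_{b+1},(1-x_b)x_b\}<a_b .\qquad\square$$

The arguments of this section are local. Theorems 2.2 and 2.3 remain valid if every class $\mathcal F^\gamma$ is intersected with a fixed open neighbourhood of the uniform density in the supremum norm. They therefore also apply under the restriction on $\|\log f_0\|_\infty$ made in [9; 17].
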